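\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\NN}{\mathrm{NN}}
\newcommand{\Lip}{\mathrm{Lip}}
\newcommand{\xx}{\bm{x}}
\DeclareMathOperator{\dist}{dist}
\newcommand{\step}[2]{\par\medskip\noindent\textbf{Step #1}: #2\par\smallskip}

\title{Nonlinear Approximation via Compositions:\\ A Short Proof by Table Lookup}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Given a H\"older continuous function of order $\alpha$ on $[0,1]^d$ and a budget $N$, Shen, Yang, and Zhang constructed a ReLU network of width $\OO(N)$ with $L^1$ error $\OO(N^{-2\alpha/d})$, using two hidden layers if $d=1$ and three if $d>1$. Their proof and its later simplifications rest on a lemma about piecewise linear interpolation at roughly $N^2$ knots. We give a proof that needs no such lemma. Samples of the function are placed in an $N\times N$ table; one layer reads a row, and the next layer reads an entry of that row. The network is written down in closed form, for all dimensions at once, and is verified by two telescoping sums. The widths and constants are slightly smaller than in the original theorem.
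\end{abstract}

\noindent\textbf{Key words.} ReLU Neural Networks, Nonlinear Approximation, Function Composition, H\"older Continuity, Table Lookup.

\section{Introduction}

Nonlinear approximation asks how small the error can be made when $N$ terms may be chosen freely from a dictionary \cite{DeVore}. A ReLU network with one hidden layer is an approximant of this kind. Composing two layers of width $N$ provides about $N^2$ weights, so one may hope that such a network is as accurate as a classical approximant with $N^2$ terms. Shen, Yang, and Zhang \cite{SYZ} confirmed this for H\"older continuous functions.

\subsection{Problem Statement}

The main theorem of \cite{SYZ}, Theorem 3.1 there, reads as follows in the notation of Section \ref{sub:notations}. For all $N\in\N^+$, $\alpha\in(0,1]$, and $f\in\Lip(\nu,\alpha,d)$, there is a network $\phi$ such that
\begin{equation}\label{eq:orig1}
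\phi\in\NN\big(1;[2N,\,2N+1]\big),\qquad \|\phi-f\|_{L^1}\le 2\nu N^{-2\alpha}
\end{equation}
if $d=1$, and
\begin{equation}\label{eq:origd}
\phi\in\NN\big(d;[2d\lfloor N^{2/d}\rfloor,\,2N+2,\,2N+3]\big),\qquad
\|\phi-f\|_{L^1}\le 2(2\sqrt d)^\alpha\nu N^{-2\alpha/d}
\end{equation}
if $d>1$. Our aim is to prove this as simply as possible, without giving up anything in the depth, the widths, the constants, or the range of $N$.

\subsection{Related work and contribution}

The difficulty is to make two layers of width $\OO(N)$ reproduce $N^2$ arbitrary values. In \cite[Lemma 2.2]{SYZ} this is done by piecewise linear interpolation. An induction removes the residual at one point of each block of knots at a time, and a second recursion bounds the network between the blocks, which leads to a factorial in the proof of the theorem. Daubechies, DeVore, Foucart, Hanin, and Petrova \cite[Section 3]{DDFHP} represent the interpolant exactly. They expand it in a special basis of hat functions and sort the hats into well-separated classes of constant sign. Hong and Kratsios \cite[Proposition 7.1]{HK} obtain an exact representation with smaller widths. The simplest argument known to us is the recent one of Nagler \cite[Section 4.2]{Nagler}, which decomposes the interpolant according to its slope jumps and places an auxiliary knot between consecutive blocks.

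In \cite{SYZ,DDFHP,Nagler}, the data enter the second layer as \emph{slopes}: a neuron produces a prescribed kink where its input crosses zero. This creates three tasks. A ReLU bends only upward, so the data must be split by sign. The behavior of each input between two prescribed crossings must be controlled. Finally, the kinks inherited from the first layer must be accounted for.

We let the data enter as \emph{biases} instead. For large $M$, the difference
\[
\sigma(Mt+a)-\sigma(Mt)
\]
is a step of height $a$ at $t=0$, whatever the sign of $a$. Both arguments are affine in $(a,t)$, so the preceding layer can supply the height of the step as well as its position. None of the three tasks arises, and there is no interpolation lemma to prove. The same expression serves in every layer, and the cases $d=1$ and $d>1$ share one formula. The complete proof consists of Lemma \ref{lem:gate} and the proof of Theorem \ref{thm:up}, and its only outside ingredient is the bounded convergence theorem. It does not yield the exact representations of \cite{DDFHP,HK,Nagler}, which \eqref{eq:orig1} and \eqref{eq:origd} do not require.

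The separate ingredients have a history. Numbering the subcubes by digits is taken from \cite{SYZ}. Looking up a table in two stages is classical in circuit design \cite{Shannon} and is used for networks in \cite{BMM,BHLM}. Large weights select among groups of samples in the memorization results of \cite{Huang,YSJ}. The expression above is the usual ramp when $a=1$; in general it is a difference quotient of the activation function, a familiar device in universal approximation \cite{LLPS}. Our contribution is the observation that letting the preceding layer compute $a$ reduces the theorem to a direct calculation.

\subsection{Organization}

Section \ref{sec:prelim} fixes notation and proves the one lemma we need. Section \ref{sub:up} proves the main theorem and then recovers the rate-doubling corollary of \cite{SYZ}. Section \ref{sub:low}, which is independent of the main proof, recalls why the exponent is sharp. Section \ref{sec:con} concludes.

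\section{Preliminaries}\label{sec:prelim}

\subsection{Notations}\label{sub:notations}

\begin{itemize}
\item $\sigma(t)=\max\{t,0\}$ is the ReLU. We put $H(t)=1$ for $t>0$ and $H(t)=0$ for $t\le0$.
\item For $\nu>0$ and $\alpha\in(0,1]$, $\Lip(\nu,\alpha,d)$ consists of the functions $f:[0,1]^d\to\R$ with $|f(\xx)-f(\xx')|\le\nu\|\xx-\xx'\|_2^\alpha$ for all $\xx,\xx'$. All $L^p$ norms are taken over $[0,1]^d$.
\item $\NN(d;[N_1,\dots,N_L])$ is the set of functions on $[0,1]^d$ computed by ReLU networks with hidden layers of widths $N_1,\dots,N_L$. Each neuron is $\sigma$ of an affine function of the preceding layer, and the output is an affine function of the last hidden layer. Increasing a width can only enlarge this set, since unused neurons may be added.
\item Empty sums are zero.
\end{itemize}

\subsection{Lemma}

For $M>0$ and $a,t\in\R$, define the \emph{gate}
\[
G_M(a,t):=\sigma(Mt+a)-\sigma(Mt).
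\]
If $a$ and $t$ are affine functions of one layer, the gate costs two neurons in the next.

\begin{lemma}\label{lem:gate}
The value $G_M(a,t)$ always lies between $0$ and $a$. It equals $aH(t)$ if $M|t|>|a|$.
\end{lemma}

\begin{proof}
The first claim holds because $\sigma$ is nondecreasing and $1$-Lipschitz. If $M|t|>|a|$, then $Mt+a$ and $Mt$ both have the sign of $t$, which gives the second.
\end{proof}

\section{Main Results}

\subsection{Quantitative Achievable Approximation Rate}\label{sub:up}

The following theorem gives \eqref{eq:orig1} and \eqref{eq:origd} on taking $p=1$ and adding unused neurons.

\begin{theorem}\label{thm:up}
Let $N\in\N^+$, $p\in[1,\infty)$, and $f\in\Lip(\nu,\alpha,d)$, and put $K=\lfloor N^{2/d}\rfloor$. There is a network $\phi$ with
\[
\|\phi-f\|_{L^p}\le d^{\alpha/2}\,\nu\,N^{-2\alpha/d}
\]
such that
\begin{enumerate}
\item[(1)] $\phi\in\NN\big(1;[2N-1,\,2N]\big)$ if $d=1$;
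\item[(2)] $\phi\in\NN\big(d;[2(d-1)(K-1)+1,\,2N-1,\,2N]\big)$ if $d>1$.
\end{enumerate}
\end{theorem}

\begin{proof}
Divide $[0,1]^d$, up to a null set, into $K^d\le N^2$ open cubes $Q_0,\dots,Q_{K^d-1}$ of side $1/K$, where the cube containing $\xx$ has the number $\sum_{\ell=1}^dK^{\ell-1}\lfloor Kx_\ell\rfloor$. Let $y_i$ be the value of $f$ at the center of $Q_i$, put $y_i=0$ for $K^d\le i<N^2$, and let $B=\max_i|y_i|$. We regard $y_{jN+k}$, $0\le j,k<N$, as the entry in row $j$ and column $k$ of a table.

\step{1}{Define the network.}

With $z_{-1}:=0$, set
\begin{align}
u&=Kx_1+\sum_{\ell=2}^{d}K^{\ell-1}\sum_{j=1}^{K-1}G_M(1,\,Kx_\ell-j),\label{eq:u}\\
v&=u-N\sum_{j=1}^{N-1}G_M(1,\,u-jN),\label{eq:v}\\
z_k&=y_k+\sum_{j=1}^{N-1}\big(y_{jN+k}-y_{(j-1)N+k}\big)\,G_M(1,\,u-jN),\qquad 0\le k<N,\label{eq:z}\\
\phi_M&=\sum_{k=0}^{N-1}G_M(z_k-z_{k-1},\,v-k).\label{eq:phi}
\end{align}
Line \eqref{eq:u} takes one hidden layer, made of $(d-1)(K-1)$ gates and the neuron $\sigma(x_1)=x_1$. If $d=1$, then $u=Kx_1$ is affine and this layer is omitted. Lines \eqref{eq:v} and \eqref{eq:z} share one hidden layer, made of the $N-1$ gates $G_M(1,u-jN)$ and the neuron $\sigma(u)$, which equals $u$ because $u\ge0$. Line \eqref{eq:phi} takes one hidden layer of $N$ gates. Thus $\phi_M$ has the stated widths for every $M$.

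\step{2}{Evaluate it on a cube.}

Fix $\xx\in Q_i$ and write $i=qN+r$ with $0\le q,r<N$. Let $\delta=\min_\ell\dist(Kx_\ell,\Z)>0$ and take $M>(1+2B)/\delta$. By Lemma \ref{lem:gate},
\[
G_M(a,t)=aH(t)\qquad\text{whenever } |a|\le 1+2B \text{ and } |t|\ge\delta.
\]
We apply this to each layer in turn. The inner sum in \eqref{eq:u} equals $\lfloor Kx_\ell\rfloor$, so $u\in[i+\delta,\,i+1-\delta]$. Hence $G_M(1,u-jN)$ is $1$ for $j\le q$ and $0$ for $j>q$, and \eqref{eq:v} and \eqref{eq:z} become
\[
v=u-qN\in[r+\delta,\,r+1-\delta],\qquad z_k=y_{qN+k}.
\]
In particular $|z_k-z_{k-1}|\le 2B$, and \eqref{eq:phi} becomes
\[
\phi_M(\xx)=\sum_{k=0}^{r}(z_k-z_{k-1})=z_r=y_i.
\]

\step{3}{Estimate the error.}

Let $s$ be the function equal to $y_i$ on $Q_i$. By Step 2, $\phi_M\to s$ almost everywhere as $M\to\infty$. Since $|G_M(a,t)|\le|a|$, we have $|z_k|\le2NB$ and $|\phi_M|\le4N^2B$ on all of $[0,1]^d$, for every $M$. Bounded convergence gives
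\[
\lim_{M\to\infty}\|\phi_M-f\|_{L^p}=\|s-f\|_{L^p}\le\nu\Big(\frac{\sqrt d}{2K}\Big)^{\alpha}<d^{\alpha/2}\,\nu\,N^{-2\alpha/d},
\]
because each point of a cube is within $\sqrt d/(2K)$ of its center and $2K\ge K+1>N^{2/d}$. Take $\phi=\phi_M$ with $M$ large enough.
\end{proof}

This completes the proof of the main theorem. The same lookup also recovers \cite[Corollary 3.2]{SYZ}, which is the case of the next statement with $g$ continuous, $p=1$, and widths $[2m,2n+1]$. The entries of the table are now affine functions.

\begin{corollary}\label{cor:pl}
Let $m,n\in\N^+$ and $p\in[1,\infty)$. Every piecewise affine function $g$ on $[0,1]$ with at most $mn$ pieces, continuous or not, lies in the $L^p$ closure of $\NN(1;[2m-1,\,2n])$.
\end{corollary}

\begin{proof}
Choose $0=\tau_0<\dots<\tau_{mn}=1$ and affine functions $g_i$ with $g=g_i$ on $(\tau_i,\tau_{i+1})$. Put $b_j=\tau_{jn}$. For $0\le k<n$, define $z_k$ and $v_k$ on the blocks $(b_j,b_{j+1})$, $0\le j<m$, by
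\[
z_k(x)=g_{jn+k}(x),\qquad v_k(x)=x-\tau_{jn+k},
\]
and let $z_{-1}=0$. Away from the points $\tau_i$, no $v_k$ vanishes, and telescoping gives $g=\sum_{k=0}^{n-1}(z_k-z_{k-1})H(v_k)$.

A function $w$ that is affine on each block is, on the blocks, a linear combination of $1$, $\sigma(x)$, and the functions $H(x-b_j)$ and $\sigma(x-b_j)$ for $1\le j<m$; the last two have the jumps of $w$ and $w'$ at $b_j$ as coefficients. Let $w^M$ be the result of replacing each $H(x-b_j)$ by $G_M(1,x-b_j)$. It is an affine function of the $2m-1$ neurons $\sigma(x)$, $\sigma(M(x-b_j))$, and $\sigma(M(x-b_j)+1)$. Hence
\[
\sum_{k=0}^{n-1}G_M\big(z_k^M-z_{k-1}^M,\,v_k^M\big)\in\NN(1;[2m-1,\,2n]).
\]
By Lemma \ref{lem:gate}, applied to each layer in turn, this function is bounded independently of $M$ and equals $g(x)$ at each $x\notin\{\tau_i\}$ once $M$ is large. Bounded convergence finishes the proof.
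\end{proof}

A univariate network with one hidden layer of width $N^2-1$ has at most $N^2$ pieces. So if one hidden layer of width $N$ approximates a function in $L^p$ at the rate $\OO(N^{-\eta})$, then two hidden layers achieve $\OO(N^{-2\eta})$.

\subsection{Asymptotic Unachievable Approximation Rate}\label{sub:low}

For completeness we prove the companion lower bound \cite[Theorem 3.3]{SYZ}, whose proof is sketched there. The argument is the standard one by VC dimension (see also \cite{Yarotsky}), and we claim no novelty for it.

Let $\mathcal F_{N,L}$ be the set of functions on $[0,1]^d$ computed by ReLU networks with at most $L$ hidden layers of width at most $N$. We use the following theorem of Bartlett, Harvey, Liaw, and Mehrabian \cite{BHLM}: as $\phi$ ranges over a fixed ReLU architecture with $W$ parameters and $\Lambda$ layers, the classifiers $H\circ\phi$ have VC dimension $\OO(W\Lambda\ln W)$. For $N\ge2$, all of $\mathcal F_{N,L}$ fits in the fully connected architecture with $L$ hidden layers of width $N$. Its VC dimension is therefore at most $cN^2\ln N$, where $c=c(d,L)$.

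\begin{theorem}\label{thm:low}
Let $d,L\in\N^+$, $\alpha\in(0,1]$, and $\nu,\rho,C>0$. There is $f\in\Lip(\nu,\alpha,d)$ such that, for infinitely many $N$,
\[
\inf_{\phi\in\mathcal F_{N,L}}\|\phi-f\|_{L^\infty}\ge C\nu N^{-(2\alpha/d+\rho)}.
\]
\end{theorem}

\begin{proof}
Let $J(N)=\lfloor(cN^2\ln N)^{1/d}\rfloor+1$. For each $k\in\N^+$, choose $N_k>k$ so large that
\begin{equation}\label{eq:Nk}
\tfrac12\big(2^{-k-1}/J(N_k)\big)^\alpha\ge CN_k^{-(2\alpha/d+\rho)}.
\end{equation}
The cubes $(2^{-k},2^{1-k})^d$ are disjoint. Divide the $k$-th into $J(N_k)^d$ equal open cubes $Q$, with centers $\xx_Q$. These centers are too many to be shattered by $\mathcal F_{N_k,L}$. Hence there are signs $\varepsilon_Q=\pm1$ such that each $\phi\in\mathcal F_{N_k,L}$ has $\varepsilon_Q\phi(\xx_Q)\le0$ for at least one of these $Q$.

Define $f(\xx)=\frac\nu2\varepsilon_Q\dist(\xx,\partial Q)^\alpha$ on every $Q$, for all $k$, and $f=0$ elsewhere. If $\xx$ and $\xx'$ lie in the same $Q$, the H\"older inequality for $f$ follows from $|a^\alpha-b^\alpha|\le|a-b|^\alpha$ for $a,b\ge0$. Otherwise $|f(\xx)|$ and $|f(\xx')|$ are both at most $\frac\nu2\|\xx-\xx'\|_2^\alpha$. Thus $f\in\Lip(\nu,\alpha,d)$. Each $\phi\in\mathcal F_{N_k,L}$ differs from $f$ at some center by at least $|f(\xx_Q)|=\frac\nu2\big(2^{-k-1}/J(N_k)\big)^\alpha$. As $\phi-f$ is continuous, \eqref{eq:Nk} gives the claim for $N=N_k$.
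\end{proof}

\section{Conclusions}\label{sec:con}

The rate $N^{-2\alpha/d}$ of Shen, Yang, and Zhang expresses the fact that an $N\times N$ table can be read by making two choices among $N$ alternatives. Each choice costs one hidden layer of at most $2N$ neurons, and for $d>1$ one further layer computes the address. Passing the selected row to the last layer through its biases turns this description into the formulas \eqref{eq:u}--\eqref{eq:phi}. Like the original construction, these use large weights and control the error in $L^p$ for finite $p$; they make no claim about the uniform norm.

\end{document}
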